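# Bayesian Optimization for Dynamic Pricing without the RKHS Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimization (BO) is attractive for pricing because it appears to need no demand model. Its standard frequentist regret bounds nevertheless place the revenue function in the reproducing kernel Hilbert space (RKHS) of the kernel. For the squared exponential kernel, this excludes linear, exponential and logit demand.

We show that the algorithm does not need this assumption. We study BO-Inf of Anand, Agrawal and Bodas, which is GP-UCB with an exploration weight of order $\log T$ and hyperparameters refitted by marginal likelihood in every period, here over a specified compact box. Let the expected revenue be a fixed bounded function and let the noise be sub-Gaussian. For one product, the regret is $o(T)$ whenever revenue is absolutely continuous around the near-optimal prices. This covers every valuation distribution with a density. For several products, two continuous derivatives there suffice. If revenue has finitely many well-separated, smooth, nondegenerate interior maxima, the regret is $\widetilde O(\sqrt T)$, however irregular it is elsewhere. For several products, this rate requires a fixed length-scale.

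Under the same condition on the optimal action values, a nested version has regret $\widetilde O(\sqrt N)$ over $N$ finite-inventory seasons of fixed size, with no parametric model of the demand distribution. All guarantees are for a fixed instance.

## 1. Introduction

A seller who does not know the demand curve must learn it from sales. Parametric methods do this efficiently when the assumed form is correct. Anand, Agrawal and Bodas [1] propose instead to treat revenue as a black box. Their algorithm, BO-Inf, fits a Gaussian Process (GP) with a squared exponential kernel and posts the price with the largest upper confidence bound (UCB). They give an $O(\sqrt T\log^2T)$ regret bound. Its proof treats the kernel as fixed and assumes that expected revenue belongs to its RKHS.

That assumption is itself a restrictive demand model. Every function in this RKHS extends to an entire function that vanishes at both ends of the real line. Polynomial, exponential and logit demands therefore violate it, although all three appear in the experiments of [1]. So does any demand curve with a kink. For such curves, the usual justification of the confidence bounds is unavailable. This leaves open the question that motivates black-box pricing: does BO learn to price when its model of demand is wrong?

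We answer this question positively, without forced exploration or a shrinking length-scale. Our contributions are as follows.

- For one product, BO-Inf has vanishing average regret on every bounded revenue function that is absolutely continuous around its near-optimal prices. Kinks, plateaus and infinitely many local maxima are allowed. For several products, the same holds with two continuous derivatives in that region. (Theorem 1)
- If the maxima are finitely many, well separated, interior, smooth and nondegenerate, the regret is $\widetilde O(\sqrt T)$. Away from them, revenue need not even be continuous. With several products, we hold the length-scale fixed. (Theorem 2)
- For finite inventory, the bound in [1] has a term linear in $N$, caused by approximating demand by a Gaussian. We give a different algorithm, BO-Fin-Nested, whose regret is $\widetilde O(\sqrt N)$ when the optimal action values satisfy the condition of Theorem 2. (Theorem 3)

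The constants and thresholds depend on the instance. We do not claim uniform rates over these function classes.

Section 2 reviews related work and fixes the GP model. Sections 3 and 4 treat infinite and finite inventory, and Section 5 lists open questions. The appendices contain the proofs.

## 2. Related work and Preliminaries

### 2.1 Related Work

The classical analyses of GP-UCB assume that the objective is drawn from the prior or lies in the RKHS [2, 3]. Iwazaki [4] sharpens the Bayesian bounds by using the concentration of queries near a nondegenerate maximum.

Bogunovic and Krause [5] and Maran and Szepesvári [6] study objectives within uniform distance $\epsilon$ of an RKHS ball. They modify the algorithm, and their bounds contain a term of order at least $\epsilon T$. Liu, Yin and Wang [7] remove this term for LinUCB when the approximation error is a sufficiently small fraction of the suboptimality gap. Our comparison functions build on their idea of a relative error. In Theorem 1, however, we measure the gap to a *suboptimal* level. This is what permits a kink at the optimum.

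For unknown hyperparameters, Bull [8] shows that estimation can prevent expected improvement from converging. Berkenkamp, Schoellig and Krause [9] obtain no regret by enlarging the function class over time.

The work closest to ours in method is that of Wang [10]. It proves no regret for GP-UCB with maximum likelihood estimation when the objective is drawn from a Matérn GP of known smoothness. It tracks the maximum of the acquisition function and bounds it below by local averages, using compactly supported weights in the RKHS. Our Lemma 3 is an analogue of that step. The squared exponential RKHS has no such weights, so our version holds only during an initial phase. The main task is to control all later periods.

In pricing, Besbes and Zeevi [11] show that a misspecified linear model can suffice when it is combined with deliberate price perturbations and demand satisfies shape conditions. Kleinberg and Leighton [12] obtain regret $\widetilde O(\sqrt T)$ at a nondegenerate maximum by discretizing prices, together with a square-root lower bound. Den Boer and Zwart [13] treat finite inventories with parametric demand. Thus other algorithms already attain the square-root rate. What we establish is that BO attains it with a misspecified model.

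### 2.2 Preliminaries on Bayesian Optimization

Prices lie in $X=[p_l,p_h]^d$, where $0<p_l<p_h$. The setting of [1] is $d=1$. The GP has noise variance $\lambda^2$ and kernel
$$\gamma^2\exp\big(-|p-p'|^2/2\ell^2\big).$$
We take its prior mean to be zero, since a fixed constant mean can be subtracted from the data.

Put $b=\gamma^2\ell^d/\lambda^2$, a signal-to-noise ratio. We restrict the hyperparameters $\theta=(b,\ell,\lambda)$ to an arbitrary box
$$\Theta=[b_-,b_+]\times[\ell_-,\ell_+]\times[\lambda_-,\lambda_+]\subset(0,\infty)^3 .$$
Any of these intervals may be a single point, so fixed hyperparameters are included. The box need not be related to the true demand.

## 3. Infinite inventory setting

### 3.1 Problem Formulation

In period $t$, the seller posts $p_t\in X$ and observes revenue $r_t=f(p_t)+\xi_t$. The expected revenue $f$ is measurable and satisfies $|f|\le B$. Given the past and $p_t$, the noise $\xi_t$ is centered and $\nu$-sub-Gaussian. With $f^*=\sup_X f$, the regret is
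$$\mathcal R_T=\sum_{t=1}^T\big(f^*-f(p_t)\big).$$

### 3.2 BO-Inf

The exploration weight $\kappa$ is constant during a run. In [1], it is of order $\log T$.

> **Algorithm 1: BO-Inf** [1]. Post any $p_1$. For $t=1,2,\dots$:
> 1. Choose $\theta_t\in\Theta$ to maximize the marginal likelihood of the first $t$ observations.
> 2. Compute the posterior mean $\mu_t$ and standard deviation $\sigma_t$ under $\theta_t$.
> 3. Post a price $p_{t+1}$ that maximizes $\mu_t+\kappa\sigma_t$ over $X$.

Both maximizations are exact, and ties are broken by any measurable rule.

### 3.3 Regret Analysis of BO-Inf

**Assumption 1.** For some $\varepsilon_0>0$, there is an open set $O\subset\mathbb R^d$ containing the closure of $\{p\in X:f(p)>f^*-\varepsilon_0\}$ such that one of the following holds:

(a) $d=1$, and $f$ is absolutely continuous on every compact interval in $O\cap X$.

(b) $f$ agrees on $O\cap X$ with a function in $C^2(O)$.

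If customer arrivals do not depend on the price and valuations have a density, then (a) holds with $O=\mathbb R$. It also holds for every Lipschitz mean demand, monotone or not.

**Theorem 1 (No regret outside the RKHS).** *Under Assumption 1, for every $\varepsilon>0$ there is a $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, with probability at least $1-\exp(-\kappa^{3/2})$,*
$$\mathcal R_T\le\varepsilon T\qquad\text{for all }T\ge\kappa^3 .$$
*In particular, $\mathbb E\mathcal R_T=o(T)$ for any tuning $\kappa=\kappa(T)\to\infty$ with $\kappa(T)\le T^{1/3}$.*

The proof is in Appendix A.2. The last statement includes the tuning of [1] and requires no knowledge of $f$.

*Key idea.* Let $M_t$ be the maximum of the acquisition function. Early in the run, $M_t$ is at least almost $f^*$. The danger is that model error makes it drift downward later.

Fix a level $m<f^*$. While $M_t$ stays above $m$, every posted price with revenue below $m$ is an overprediction. When $M_t$ first falls below $m$, every past price with revenue above $m$ is underfitted. Both errors are bounded by the loss of the best RKHS fit. For almost every $m$, a single RKHS function fits $f$ with error a fraction of $|f-m|$. Together these facts prevent a crossing once enough good prices have been posted. A sequence of such levels protects the entire run.

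**Remark 1.1 (A jump at the optimal price).** Assumption 1 excludes a jump at the optimum. A much larger weight handles that case. If $d=1$ and $\kappa=\sqrt T\exp(-(\log T)^{1/4})$, then $\mathbb E\mathcal R_T=o(T)$ for every nonnegative, nonincreasing mean demand that is continuous at $p_l$. This is proved after Lemma 3.

To obtain a rate, we impose a condition at the maximizers.

**Assumption 2.** The set $Z$ of maximizers is finite, nonempty and interior to $X$. The function $f$ is $C^\infty$ near $Z$ and has a negative definite Hessian at each point of $Z$. Outside any neighborhood of $Z$, its supremum is smaller than $f^*$.

Any smooth, positive, log-concave mean demand for one product satisfies this assumption if its optimal price is interior.

**Theorem 2 (Square-root regret).** *Suppose that Assumption 2 holds and that either $d=1$ or $\ell_-=\ell_+$. There are instance-dependent constants $\kappa_0,C$ and an exponent $a=a(d)$ such that, for each $\kappa\ge\kappa_0$, with probability at least $1-\exp(-\kappa^{3/2})$,*
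$$\mathcal R_T\le C\kappa\sqrt T\,\log^a(T+\kappa)\qquad\text{for all }T\ge1 .$$
*For $\kappa$ of order $\log T$, this gives $\mathbb E\mathcal R_T=\widetilde O(\sqrt T)$.*

The proof is in Appendix A.3. Note that one sufficiently large constant $\kappa$ works for all horizons simultaneously, with the stated probability.

*Key idea.* We never show that the confidence bounds contain $f$. Every function in the GP's confidence ellipsoid lies below $M_t$ and nearly reaches $M_t$ at the next price. Each one therefore has a small gradient there. By linearity, so does every function in a moderately enlarged ellipsoid. That larger set contains an accurate local approximation of $f$, so the posted prices near $Z$ are nearly stationary for the true revenue.

## 4. Dynamic pricing and Learning for Finite Inventory

There are now $N$ seasons, each with $T$ periods and $I$ units of initial stock. In state $x=(s,t)$, the seller has $s$ units in period $t$ and posts $p\in[p_l,p_h]$. Demand $D$ is a nonnegative integer whose conditional law depends only on $p$ and $t$. The seller observes the sales $q=\min(s,D)$ and moves to $x'=(s-q,t+1)$.

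States with $s=0$ or $t=T+1$ are terminal and have value zero. For the other states, define
$$Q^*(x,p)=\mathbb E\big[pq+V^*(x')\big],\qquad V^*(x)=\sup_pQ^*(x,p).$$
As in [1], $\mathrm{Regret}(N)$ is $NV^*(I,1)$ minus the expected total revenue.

### 4.1 BO-Fin-Nested

Each state runs its own copy of BO-Inf. Earlier periods use a larger exploration weight, so that they can tolerate errors in the estimated values of later periods.

> **Algorithm 2: BO-Fin-Nested.** Give each nonterminal state $(s,t)$ a copy of BO-Inf with weight $\kappa_t=\kappa^{2-t/T}$. Let $\widehat V(x)$ be the average of the observations supplied to the copy at $x$, or zero if there are none. On each visit to a nonterminal state $x$:
> 1. Post the price $p$ proposed by its copy, and observe $q$ and $x'$.
> 2. Supply that copy with the observation $pq+\widehat V(x')$.

**Assumption 3.** For each nonterminal state $x$, the function $Q^*(x,\cdot)$ satisfies Assumption 2.

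For Bernoulli demand with purchase probability $h$, the function $Q^*(x,p)$ equals $(p-c_x)h(p)$ plus a constant, where $c_x\le p_h$ is the marginal value of a unit. The assumption then holds if $h$ is smooth, positive and log-concave and the optimal prices are interior.

**Theorem 3 (Regret of BO-Fin-Nested).** *Fix $I$, $T$ and a demand law satisfying Assumption 3. With $\kappa=\log N$,*
$$\mathrm{Regret}(N)=O\big(\sqrt N\log^aN\big),$$
*where $a$ depends only on $T$ and the implied constant depends on the instance.*

The proof is in Appendix B.

**Remark 3.1.** The bound stated in [1, Theorem 2] is $\widetilde O(N^{(\beta+1)/(2\beta+1)})$ for Hölder exponent $\beta$, plus $N$ times a distributional mismatch. It also assumes that mean demand lies in the RKHS. Theorem 3 has no linear term and no RKHS assumption. It requires nondegenerate interior maxima instead.

## 5. Conclusion and Future Work

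Once the exploration weight is large enough, the success of BO-Inf on a bounded revenue function is determined by regularity around the near-optimal prices. For one product, absolute continuity there gives vanishing average regret. Smooth nondegenerate maxima give the square-root rate.

Several questions remain. We do not know whether a logarithmic weight suffices when demand jumps at the optimal price. Our thresholds $\kappa_0$ can be very large, and the proofs do not cover weights that start small and grow during the run. For finite inventory, sharing data between states may improve the dependence on $I$ and $T$.

## References

[1] A. Anand, P. Agrawal, T. Bodas. Bayesian optimization for dynamic pricing and learning. arXiv:2510.12447, 2025.

[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

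[3] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[4] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

[5] I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.

[6] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[7] C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. UAI, 2023.

[8] A. D. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[9] F. Berkenkamp, A. P. Schoellig, A. Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.

[10] H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

[11] O. Besbes, A. Zeevi. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. Management Science, 2015.

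[12] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.

[13] A. V. den Boer, B. Zwart. Dynamic pricing and learning with finite inventories. Operations Research, 2015.

[14] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Transactions on Information Theory, 2006.

[15] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoretical Computer Science, 2013.

[16] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[17] S. Saks. *Theory of the Integral*. Second edition, 1937.

[18] G. Szegő. *Orthogonal Polynomials*. Fourth edition, AMS, 1975.

## Appendix A. Infinite Inventory

### A.1 Notations

Positive constants $C,c$ may change between lines. They may depend on the instance and on a fixed accuracy $\varepsilon$, but never on $\kappa$ or on time. Exponents $a$ depend only on $d$ and on $a_0$ in (6). We always take $\kappa$ sufficiently large, and $o(1)$ refers to $\kappa\to\infty$. Put $L_t=\log(t+\kappa)$.

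**Kernels.** Let $\mathcal H_\theta$ be the RKHS of the normalized kernel
$$k_\theta(p,p')=b\ell^{-d}e^{-|p-p'|^2/2\ell^2}.$$
The subscript $+$ refers to $(b_+,\ell_-)$, and the subscript $-$ refers to $(b_-,\ell_+)$. The spectral density of $k_\theta$ is a fixed multiple of $be^{-\ell^2|u|^2/2}$. Hence
$$\mathcal H_-\subset\mathcal H_\theta\subset\mathcal H_+,\qquad \|h\|_+\le\|h\|_\theta\le\|h\|_- .$$

Write $|h|_t^2=\sum_{i\le t}h(p_i)^2$, and use the same notation for sequences. Define
$$\|h\|_{t,\theta}^2=\|h\|_\theta^2+|h|_t^2,\qquad s_{t,\theta}(p)=\sup\{h(p):\|h\|_{t,\theta}\le1\}.$$
The function $s_{t,\theta}$ decreases with $t$ and satisfies $s_{t,-}\le s_{t,\theta}\le s_{t,+}$. The posterior formulas become $\sigma_t=\lambda_ts_{t,\theta_t}$ and
$$\langle\mu_t,h\rangle_{t,\theta_t}=\sum_{i\le t}r_ih(p_i)\qquad(h\in\mathcal H_{\theta_t}).\tag{1}$$

Put $s_i=s_{i-1,+}(p_i)$, and let $K_{t,\theta}$ be the Gram matrix. The information gain bound [2, Lemma 5.3 and Theorem 5] and the boundedness of $s_i$ give
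$$\Gamma_t:=\log\det(\mathrm{Id}+K_{t,+})=\sum_{i\le t}\log(1+s_i^2)\le CL_t^{d+1},\qquad\sum_{i\le t}s_i^2\le CL_t^{d+1}.\tag{2}$$

**Polynomials.** Let $w(p)=e^{-|p|^2/2\ell_+^2}$, so that $c\le w\le1$ on $X$. Up to a common factor, the functions $w(p)(p/\ell_+)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_-$ [14]. A polynomial of degree $n$ bounded by one on $X$ has coefficients at most $C^{n+1}$. Therefore
$$\|wP\|_-\le C^{n+1}\sqrt{n!}\,\sup_X|P|\qquad(\deg P\le n).\tag{3}$$
Differentiating the reproducing identity gives
$$|\partial^\alpha h|\le C^{|\alpha|+1}\sqrt{|\alpha|!}\,\|h\|_+.\tag{4}$$

We also use two classical facts on $X$. By Jackson's theorem, a $C^j$ function can be approximated uniformly within $O(n^{-j})$ by polynomials of degree $n$. By Markov's inequality, $\sup|\nabla P|\le Cn^2\sup|P|$ when $\deg P\le n$.

**The noiseless fit.** Let $\hat f_t$ minimize $\|h\|_+^2+|f-h|_t^2$, and let $J_t$ be the minimum. The ridge regression identity [15] states that
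$$J_t=\sum_{i\le t}\frac{\big(f(p_i)-\hat f_{i-1}(p_i)\big)^2}{1+s_i^2}.\tag{5}$$

**Noise.** The self-normalized inequality in Hilbert space [16] says that, with probability at least $1-\delta$, for all $t$ and $h\in\mathcal H_+$,
$$\Big|\sum_{i\le t}\xi_ih(p_i)\Big|\le\nu\sqrt{\Gamma_t+2\log(1/\delta)}\;\|h\|_{t,+}.$$
Taking $\delta=\exp(-\kappa^{3/2})$ gives
$$\Big|\sum_{i\le t}\big(r_i-f(p_i)\big)h(p_i)\Big|\le\omega_t\|h\|_{t,+},\qquad\omega_t=C_0\kappa^{1-c_0}L_t^{a_0},\tag{6}$$
with $c_0=1/4$ and $a_0=(d+1)/2$.

The rest of Appendix A is deterministic. It uses only (6), with any fixed $C_0\ge1$, $c_0\in(0,1)$ and $a_0\ge(d+1)/2$. Appendix B needs this generality.

**Optimism.** At time zero, the acquisition function is constant for any $\theta_0$, so $p_1$ maximizes it. Define
$$M_t=\max_X(\mu_t+\kappa\sigma_t),\qquad \eta_t=(f^*-M_t)_+,\qquad A_t=\frac1t\sum_{i\le t}f(p_i),$$
$$\Delta_i=f^*-f(p_i),\qquad v_i=\big(\min(M_{i-1},f^*)-f(p_i)\big)_+ .$$
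Then $v_i\le2B$ and $\Delta_i\le\eta_{i-1}+v_i$.

**Truncation.** We may assume $\varepsilon_0\le B$. Choose a smooth nondecreasing function $\Phi$ with $\Phi(u)\ge u$ that is constant for $u\le f^*-\varepsilon_0$ and equals $u$ for $u\ge f^*-\varepsilon_0/2$. Put $\tilde f=\Phi\circ f$.

Then $|\tilde f|\le B$. The function $\tilde f$ is absolutely continuous on all of $X$ in case (a), and $C^2$ in case (b). Moreover, $0\le\tilde f-f\le(f^*-\varepsilon_0/2-f)_+$. With $\beta=1-\varepsilon_0/(8B)$, it follows that
$$0\le\tilde f-f\le\beta\,(m-f)_+\qquad\text{for every }m\in[f^*-\varepsilon_0/4,\,f^*].\tag{7}$$

### A.2 Proof of Theorem 1

We use two estimates that are proved below. Lemma 2 provides a quantity $E_t=C\kappa L_t^a\ge\max(\kappa,\omega_t)$ such that
$$\max\big\{|v|_t,\ |(f-M_t)_+|_t\big\}\le\|g\|_++|f-g|_t+E_t\qquad(g\in\mathcal H_+).\tag{8}$$
Since $f$ is continuous at a maximizer, Lemma 3 shows that for each fixed $\varepsilon>0$ and large $\kappa$,
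$$M_t\ge f^*-\varepsilon\qquad\text{for }0\le t\le t_1:=\big\lfloor\kappa^2\exp\big((\log\kappa)^{1/3}\big)\big\rfloor.\tag{9}$$
Fix $\varepsilon\le\varepsilon_0/4$.

**Step 1: it suffices to extend (9) to all times.** Suppose $M_t\ge f^*-\varepsilon$ for all $t<T$. Choose a polynomial $P$ with $B|wP-1|\le\varepsilon$ on $X$, and apply (8) to $g=A_TwP$.

Put $x=|\Delta|_T/\sqrt T\le2B$ and $y=\mathcal R_T/T$. We have $|v|_T\ge(x-\varepsilon)\sqrt T$ and $|f-A_T|_T^2=T(x^2-y^2)$. Thus
$$\frac{y^2}{4B}\le x-\sqrt{x^2-y^2}\le2\varepsilon+\frac{C+E_T}{\sqrt T}.\tag{10}$$
The last fraction is $o(1)$ uniformly over $T\ge\kappa^3$. Since $\varepsilon$ is arbitrary, the theorem follows once $M_t\ge f^*-\varepsilon$ for all $t$.

**Step 2: comparison functions in case (a).** An absolutely continuous function is differentiable almost everywhere and maps null sets to null sets. It also maps the zero set of its derivative to a null set [17, Chapter VII].

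Hence, for almost every $m\in(f^*-\varepsilon,f^*)$, the set $Z_m=\tilde f^{-1}(m)$ consists of interior points at which $\tilde f$ has a finite nonzero derivative. This set is compact and discrete, so it is finite. Call such levels *regular*.

For a regular level, put $q(p)=\prod_{z\in Z_m}(p-z)$ and choose a polynomial $P_0$ with $wP_0=m$ on $Z_m$. The functions
$$\frac{\tilde f/w-P_0}{q}\qquad\text{and}\qquad\frac{|\tilde f-m|}{|q|}$$
extend continuously to $X$, and the second has a positive minimum.

Let $\alpha=(1-\beta)/3$. Approximating the first function closely enough by a polynomial $P_1$, we obtain $g_m=w(P_0+qP_1)\in\mathcal H_-$ with
$$|g_m-\tilde f|\le\alpha|\tilde f-m|\le\alpha|f-m|.$$
By (7),
$$|f-g_m|\le\alpha(f-m)_++(\alpha+\beta)(m-f)_+ .$$
Define $Y_t^+(m)=|(f-m)_+|_t$ and $Y_t^-(m)=|(m-f)_+|_t$. Since $2\alpha+\beta=1-\alpha$,
$$|f-g_m|_t\le(1-\alpha)\max\{Y_t^+(m),Y_t^-(m)\}.$$

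Put $C_m=(1+\|g_m\|_+)/\alpha$, and suppose that $M_i\ge m$ for all $i<t$. Then $Y_t^-(m)\le|v|_t$, and (8) gives
$$Y_t^-(m)\le\max\{Y_t^+(m),\,C_mE_t\}.\tag{11}$$
If also $M_t<m$, then $Y_t^+(m)\le|(f-M_t)_+|_t$. In that case (8) bounds both $Y_t^+$ and $Y_t^-$, and therefore
$$Y_t^+(m)\le C_mE_t\qquad\text{at the first time that }M_t<m.\tag{12}$$

**Step 3: a sequence of levels in case (a).** For some finite $\bar C$, the set $\mathcal A$ of regular levels with $C_m\le\bar C$ has positive outer measure $u$. The outer measure of $\mathcal A\cap(-\infty,x]$ is a nondecreasing, 1-Lipschitz function of $x$. For $k\ge0$, choose $x_k$ at which it equals $2^{-k}u$. Then choose $m_j\in\mathcal A\cap(x_{2j+1},x_{2j}]$. These levels do not depend on $\kappa$, and
$$m_j-m_{j+1}\ge4^{-j-1}u.$$

Let $\tau_j=t_1^{2^j}$. We claim that $M_t\ge m_j$ for all $t\le\tau_j$. For $j=0$, apply (9) with accuracy $f^*-m_0$.

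Assume the claim for $j$. Pointwise, $m_j-m_{j+1}\le(f-m_{j+1})_++(m_j-f)_+$. Using (11) and $Y^+(m_j)\le Y^+(m_{j+1})$, we get
$$(m_j-m_{j+1})\sqrt{\tau_j}\le2Y_{\tau_j}^+(m_{j+1})+\bar CE_{\tau_j}.$$
Suppose $M_t$ first falls below $m_{j+1}$ at a time in $(\tau_j,\tau_{j+1}]$. Since $Y_t^+$ increases with $t$, (12) yields
$$4^{-j-1}u\sqrt{\tau_j}\le3\bar CE_{\tau_{j+1}}\le C\kappa(2^j\log t_1)^a.$$
Equivalently,
$$2^{-(a+2)j}\sqrt{\tau_j}\le C\kappa(\log t_1)^a.$$
For large $\kappa$, the left side increases with $j$. The inequality already fails at $j=0$, because $\sqrt{t_1}/\kappa$ grows faster than every power of $\log\kappa$. This proves the claim, and hence $M_t\ge f^*-\varepsilon$ for all $t$.

**Step 4: case (b).** Let $t>t_1$, and suppose that $M_i\ge f^*-\varepsilon$ for all $i<t$. For $t_1\le k\le t$, approximate $\tilde f/w$ by a polynomial of degree $\lceil(\log k)^{3/4}\rceil$. Jackson's theorem and (3) give a function $g$ with
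$$\|g\|_+\le k^{1/4},\qquad\sup_X|g-\tilde f|\le C(\log k)^{-3/2}.$$
By (7), $|f-\tilde f|_k\le\beta|v|_k$. Substituting in (8) and absorbing this term gives
$$|v|_k\le C\sqrt k\,\delta_k,\qquad\min(M_k,f^*)\ge A_k-C\delta_k,\qquad\delta_k:=(\log k)^{-3/2}+\frac{E_k}{\sqrt k}.$$
For $t_1\le k<t$, it follows that
$$A_{k+1}-A_k\ge-\frac{C\delta_k+v_{k+1}}{k+1}.$$
The sequence $\delta_k$ is decreasing. Summing over dyadic blocks and applying Cauchy–Schwarz to the terms $v_{k+1}$, we obtain
$$A_t\ge A_{t_1}-C\sum_{j\ge0}\delta_{2^jt_1}=A_{t_1}-o(1).$$
By (9) with accuracy $\varepsilon/2$, we have $A_{t_1}\ge f^*-\varepsilon/2-C\delta_{t_1}$. Thus $M_t\ge f^*-\varepsilon$ for large $\kappa$, uniformly in $t$. Induction completes the proof. $\square$

**Lemma 1.** $\|\mu_t-\hat f_t\|_{t,+}\le C\omega_t$.

*Proof.* Let
$$S_\theta=\min_h\Big\{\|h\|_\theta^2+\sum_{i\le t}(r_i-h(p_i))^2\Big\},$$
and let $\mu_t^+$ be the minimizer for $k_+$. Twice the negative log marginal likelihood is
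$$\lambda^{-2}S_\theta+\log\det(\mathrm{Id}+K_{t,\theta})+t\log(2\pi\lambda^2).$$
Comparing $\theta_t$ with $(b_+,\ell_-,\lambda_t)\in\Theta$ gives $S_{\theta_t}-S_+\le\lambda_+^2\Gamma_t$. On the other hand,
$$S_{\theta_t}\ge\|\mu_t\|_+^2+\sum_{i\le t}(r_i-\mu_t(p_i))^2=S_++\|\mu_t-\mu_t^+\|_{t,+}^2 .$$
The normal equations and (6) give $\|\mu_t^+-\hat f_t\|_{t,+}\le\omega_t$. The lemma now follows from (2). $\square$

**Lemma 2.** *Inequality (8) holds.*

*Proof.* For every $g\in\mathcal H_+$, we have $\sqrt{J_t}\le\|g\|_++|f-g|_t$. Since $\mu_t\le M_t$, Lemma 1 gives
$$|(f-M_t)_+|_t\le|f-\mu_t|_t\le\sqrt{J_t}+C\omega_t .$$
For $i\le t$, the choice of $p_i$ and Lemma 1 give
$$v_i\le|\hat f_{i-1}(p_i)-f(p_i)|+C(\kappa+\omega_t)s_i.$$
Using $v_i\le2B$ and $1-(1+s^2)^{-1/2}\le s$, we deduce
$$v_i\le\frac{|\hat f_{i-1}(p_i)-f(p_i)|}{\sqrt{1+s_i^2}}+C(\kappa+\omega_t)s_i .$$
By (2) and (5), $|v|_t\le\sqrt{J_t}+C\kappa L_t^a$. $\square$

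**Lemma 3.** *There is a constant $c_1>0$ such that $t_0=\lfloor c_1\kappa^2\rfloor$ satisfies*
$$\sup_Xs_{t_0,-}^2\le C\kappa^{-2}(\log\kappa)^{d+1}.\tag{13}$$
*If $f\ge f^*-\varepsilon/2$ on the intersection of $X$ with a ball centered at some $z\in X$, then (9) holds for large $\kappa$.*

*Proof.* Taking $h=\mu_t$ in (1) and (6) gives $\|\mu_t\|_{t,\theta_t}\le B\sqrt t+\omega_t$. For small $c_1$ and $t\le t_0$, this is at most $\kappa\lambda_-/2$. Hence $|\mu_t|\le\kappa\sigma_t/2$ on $X$.

The acquisition function then lies between $\kappa\sigma_t/2$ and $3\kappa\sigma_t/2$. For $t<t_0$, the choice of $p_{t+1}$ implies
$$\sup_Xs_{t_0,-}\le\sup_Xs_{t,\theta_t}\le3s_{t+1}.$$
Averaging the squares and using (2) proves (13).

Testing with $w$ shows that $s_{t,-}\ge c/\sqrt{1+t}$. Thus $M_t\ge c\kappa/\sqrt{1+t}\ge B$ for $t\le t_0$, if $c_1$ is small enough.

Now let $t_0\le t\le t_1$, and put
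$$h(p)=w(p)\Big(1-\frac{|p-z|^2}{(\operatorname{diam}X)^2}\Big)^n,\qquad n=\lceil\sqrt{\log\kappa}\,\rceil.$$
On $X$ we have $0\le h\le1$, and $h\le e^{-cn}$ outside the given ball. By (3), $\|h\|_-\le\kappa^{o(1)}$. Since $h(z)\ge c$, inequality (13) gives
$$S:=\sum_{i\le t}h(p_i)\ge|h|_{t_0}^2\ge c\kappa^2(\log\kappa)^{-d-1}.$$
The normal equation for $\hat f_t$ and the bound $\|\hat f_t\|_+^2\le J_t\le B^2t$ give
$$\sum_{i\le t}h(p_i)(f-\hat f_t)(p_i)=\langle\hat f_t,h\rangle_+\le B\sqrt t\,\|h\|_+ .$$
Together with Lemma 1, this yields
$$M_tS\ge\sum_{i\le t}h(p_i)\mu_t(p_i)\ge(f^*-\varepsilon/2)S-2Bte^{-cn}-\sqrt t\,\big(B\|h\|_++C\omega_t\big).$$
For $t\le t_1$, both error terms are $o(S)$. This proves (9). $\square$

*Proof of Remark 1.1.* Continuity at $p_l$ lets us choose $p_0>p_l$ with $f(p_0)\ge f^*-\varepsilon/4$. Monotonicity gives $f(p)\ge(p/p_0)f(p_0)$ for $p<p_0$. Lemma 3 therefore applies to a small interval to the left of $p_0$. For the stated $\kappa$ and large $T$, we have $T\le t_1$, and $E_T/\sqrt T\to0$. Inequality (10), whose derivation uses no regularity of $f$, finishes the proof. $\square$

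### A.3 Proof of Theorem 2

Write $D_Z(p)=\operatorname{dist}(p,Z)$. Assumption 2 gives $f^*-f\ge cD_Z^2$ on $X$. Choose $\varepsilon_0$ so small that the closure of $\{f>f^*-\varepsilon_0\}$ lies in an open subset of the interior of $X$ on which $f$ is smooth and
$$|\nabla f|\ge cD_Z,\qquad f^*-f\le CD_Z^2 .$$
Then $\tilde f$ is $C^\infty$ on $X$.

**Step 1: a comparison function.** Take a best uniform polynomial approximation to $\tilde f/w$ of degree $\lceil\sqrt{\log\kappa}\rceil$. Jackson's theorem and Markov's inequality, applied to differences of successive approximants, show that its $C^3$ error decays faster than every power of $\log\kappa$. Add a Hermite interpolant of fixed degree to remove the errors in all derivatives of order at most two on $Z$. Then multiply by $w$.

By (3) and Taylor's theorem, the resulting function $g$ satisfies
$$\|g\|_-\le\kappa,\qquad|g|\le2B,\qquad|g-\tilde f|\le\rho D_Z^3,\qquad|\nabla(g-\tilde f)|\le\rho D_Z^2,$$
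where $\rho=O((\log\kappa)^{-j})$ for every $j$. In particular,
$$f^*-f\le C|\nabla g|^2\qquad\text{on }W:=\{f>f^*-\varepsilon_0/2\}.\tag{14}$$

**Step 2: consequences of an induction hypothesis.** Suppose that
$$\eta_i\le\varepsilon_0/4\quad\text{for all }i<t,\qquad\rho^2\sum_{i<t}\eta_i^3\le\kappa^2.\tag{15}$$
For $i\le t$, we have $D_Z(p_i)^3\le C\Delta_i^{3/2}\le C(\eta_{i-1}^{3/2}+v_i)$. Hence (7) gives
$$|f-g|_t\le(\beta+C\rho)|v|_t+C\kappa.$$
For large $\kappa$, the coefficient $\beta+C\rho$ is bounded away from one. By (8),
$$|v|_t+|f-g|_t+|(f-M_t)_+|_t\le CE_t.\tag{16}$$
For every $k\le t$, equations (1) and (6) now imply
$$\|\mu_k-g\|_{k,\theta_k}\le\|g\|_-+|f-g|_k+\omega_k\le K:=CE_t .$$

Consider a period $i$ with $t_0<i\le t$. There are three cases.

- If $p_i\notin W$, then $\eta_{i-1}\le\Delta_i/2$, so $\Delta_i\le2v_i$.
- If $Ks_i>1$, then $\Delta_i\le2BKs_i$.
- Otherwise, Lemma 4 below and (14) give $\Delta_i\le C\kappa L_t^as_i$.

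The earlier periods cost at most $2B\min(t,t_0)\le C\kappa\sqrt t$. Summing and using (2), (16) and Cauchy–Schwarz, we obtain
$$\mathcal R_t\le C\kappa L_t^a\sqrt t.\tag{17}$$
Inequality (16) also gives $M_t\ge A_t-CE_t/\sqrt t$. Therefore
$$\eta_t\le C_*\kappa L_t^{a_*}/\sqrt t,\tag{18}$$
where $C_*$ and $a_*$ do not depend on $\kappa$ or $t$.

**Step 3: closing the induction.** Condition (15) holds at $t=1$, since $\eta_0=0$. Suppose it holds at $t$. It then holds at all earlier times, so (18) is valid at times $1,\dots,t$.

If $t\le t_1$, Lemma 3 gives $\eta_t\le\varepsilon_0/4$. If $t>t_1$, the same bound follows from (18) for large $\kappa$. Moreover,
$$\sum_{i\le t}\eta_i^3\le C\kappa^2+\sum_{i>\kappa^2}\Big(\frac{C_*\kappa L_i^{a_*}}{\sqrt i}\Big)^3\le C\kappa^2(\log\kappa)^{3a_*}.$$
Since $\rho$ decays faster than every power of $\log\kappa$, condition (15) holds at $t+1$. Thus (17) holds for all $t$. For $\kappa$ of order $\log T$, the failure event contributes $o(1)$ to the expected regret. $\square$

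**Lemma 4.** *Let $d=1$ or $\ell_-=\ell_+$, and fix $r_0>0$. Suppose that $t\ge t_0$, $K\ge\kappa$, and*
$$\|g\|_-\le\kappa,\qquad\sup_X|g|\le2B,\qquad\|\mu_t-g\|_{t,\theta_t}\le K,\qquad Ks_{t+1}\le1 .$$
*If $p_{t+1}$ is at distance at least $r_0$ from the boundary of $X$, then*
$$|\nabla g(p_{t+1})|^2\le C(K/\kappa)^{13}(\log\kappa)^a\,\kappa s_{t+1}.$$

*Proof.* For $\|h\|_{t,\theta_t}\le1$, put
$$F=M_t-\mu_t-\kappa\lambda_th.$$
Then $F\ge0$ on $X$ and $F(p_{t+1})\le C\kappa s_{t+1}$. The hypotheses also give $|M_t|\le C$ and $\|\mu_t+\kappa\lambda_th\|_+\le CK$.

We first show that the second derivatives of $F$ on $X$ are bounded by
$$H=C(K/\kappa)^{11}(\log\kappa)^a\ge1.\tag{19}$$
If $K>\kappa^{11/10}$, this follows from (4), because then $K\le(K/\kappa)^{11}$.

Otherwise, let $n$ be the least integer with $n\log n\ge\frac65\log\kappa$. By (4), the Taylor polynomial of $F$ of degree $2n$ has $C^2(X)$ error at most
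$$KC^n/\sqrt{(2n)!}\le\kappa^{-1/10+o(1)}.$$
Adding one to it gives a polynomial $Q$ with $Q\ge0$ on $X$ and $\|Q-F\|_{C^2}\le2$. By Markov's inequality, it suffices to prove
$$\sup_XQ\le C(K/\kappa)(\log\kappa)^a.\tag{20}$$

*Case $\ell_-=\ell_+$.* The norms $\|\cdot\|_\theta$ are uniformly equivalent, so $s_{t,\theta_t}\le Cs_{t_0,-}$. Thus $|F|\le C+CKs_{t_0,-}$, and (13) gives (20).

*Case $d=1$.* If $\deg P\le n+1$, then (3) gives $\|wP\|_-\le\kappa^{3/5+o(1)}\sup_X|P|$. Apply (13) to $wP$ and absorb this norm term. We obtain
$$\sup_XP^2\le C\kappa^{-2}(\log\kappa)^2\sum_{i\le t_0}P(p_i)^2.\tag{21}$$
By the Markov–Lukács theorem [18, Theorem 1.21.1], a polynomial of degree at most $2n$ that is nonnegative on $X$ can be written as
$$Q=P_1^2+(p-p_l)(p_h-p)P_2^2,\qquad\deg P_1\le n,\quad\deg P_2\le n-1 .$$
Put $P_3=(p-p_l)(p_h-p)P_2$. Then $P_1^2+P_3^2\le CQ$ on $X$. Cauchy–Schwarz gives
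$$\sum_{i\le t_0}Q(p_i)\le Ct_0+C\sqrt{t_0}\,K\le C\kappa K.$$
By (21), both $P_1^2$ and $P_3^2$ are at most $C(K/\kappa)(\log\kappa)^2$ on $X$. Since $P_3$ vanishes at both endpoints,
$$\sup_X|P_2|\le C\sup_X|P_3'|\le Cn^2\sup_X|P_3|.$$
As $Q=P_1^2+P_2P_3$, this proves (20), and hence (19).

We now bound the gradient. For $0<u\le r_0$, Taylor's theorem and $F\ge0$ give
$$|\nabla F(p_{t+1})|\le F(p_{t+1})/u+CHu.$$
Choose $u=r_0\sqrt{\kappa s_{t+1}/H}$, which is at most $r_0$. Then
$$|\nabla F(p_{t+1})|\le C\sqrt{H\kappa s_{t+1}}.$$
Apply this first with $h=0$ and then with $h=(g-\mu_t)/K$. Together the two bounds give
$$|\nabla g(p_{t+1})|\le C(K/\kappa)\sqrt{H\kappa s_{t+1}},$$
which proves the lemma. $\square$

## Appendix B. Finite Inventory

### B.1 Proof of Theorem 3

Constants may now depend on $I$, $T$ and the demand law, and exponents may depend on $T$. Fix a nonterminal state $x$ and index its visits by $i$. Its copy of BO-Inf receives the observation $Q^*(x,p_i)+\xi_i+\zeta_i$, where
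$$\xi_i=p_iq_i+V^*(x_i')-Q^*(x,p_i),\qquad\zeta_i=\widehat V(x_i')-V^*(x_i').$$
Here $\widehat V$ is evaluated at the time of the visit.

The $\xi_i$ are bounded martingale differences. Apply the self-normalized inequality and Azuma's inequality, with a union bound over states and visit counts. With probability at least $1-C\exp(-\kappa^{3/2})$, at every state and for all $k$ and $h\in\mathcal H_+$,
$$\Big|\sum_{i\le k}\xi_ih(p_i)\Big|\le C\kappa^{3/4}L_k\|h\|_{k,+},\qquad\Big|\sum_{i\le k}\xi_i\Big|\le C\kappa\sqrt{kL_k}.$$
We work on this event. Since $\kappa\le\kappa_t\le\kappa^2$, we have $L_k\le\log(k+\kappa_t)\le2L_k$.

Let $\mathcal R_k(x)=\sum_{i\le k}(V^*(x)-Q^*(x,p_i))$, and let $\widehat V_k(x)$ be the estimate after $k$ visits. We prove by backward induction on $t$ that, for every $x=(s,t)$ and every $k\ge1$ up to its number of visits,
$$\mathcal R_k(x)\le C\kappa_tL_k^a\sqrt k,\qquad|\widehat V_k(x)-V^*(x)|\le C\kappa_tL_k^a/\sqrt k.\tag{22}$$

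If $t=T$, then $\zeta=0$. Now let $t<T$, and assume (22) for period $t+1$.

Each use of $\widehat V(x')$ at a nonterminal successor is followed by a visit to $x'$. The first $k$ visits to $x$ therefore use at most $k$ estimates $\widehat V_n(x')$, with distinct values of $n$. We bound their squared errors as follows.

- The estimate with $n=0$ has bounded error.
- Those with $1\le n\le k$ contribute at most $C\kappa_{t+1}^2L_k^{2a+1}$.
- Those with $n>k$ contribute at most $C\kappa_{t+1}^2L_k^{2a}$, because $L_n^{2a}/n\le CL_k^{2a}/k$.

Summing over successors and enlarging $a$ gives
$$|\zeta|_k\le C\kappa_{t+1}L_k^a\le C\kappa_t^{1-1/(2T)}L_k^a .$$

In both cases, Cauchy–Schwarz shows that the copy at $x$ satisfies (6) with $f=Q^*(x,\cdot)$, weight $\kappa_t$ and $c_0=\min\{1/4,1/(2T)\}$. The deterministic argument of Appendix A.3 gives the first bound in (22). The second follows from
$$k\big(\widehat V_k(x)-V^*(x)\big)=-\mathcal R_k(x)+\sum_{i\le k}\xi_i+\sum_{i\le k}\zeta_i .$$

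Finally, telescope $V^*$ along each season, as in [1, Lemma 2]. If $n_x\le N$ is the number of visits to $x$, then for large $\kappa$,
$$\mathrm{Regret}(N)=\mathbb E\sum_x\mathcal R_{n_x}(x)\le C\kappa^2\sqrt N\,L_N^a+CN\exp(-\kappa^{3/2}).$$
Taking $\kappa=\log N$ completes the proof. $\square$
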